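# THE DISTANCE FROM A CONVEX FUNCTION TO THE COMPLETELY STABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## SECTION ONE

### Introduction

If a linear program has a finite value, then it and its dual both have solutions and their values agree. No constraint qualification is needed. In his thesis [10], Rockafellar singled out the convex functions on $R^n$ that behave in this way under all linear constraints, and called them *completely stable*. Our purpose is to find out how much a closed proper convex function must be changed, in the uniform sense, to become completely stable. The answer is half of its worst duality gap, provided that the effective domains of the function and of its conjugate have only countably many faces. If either domain has uncountably many faces, no bounded change is enough. We begin by recalling the definitions.

Let $E$ and $E^*$ be copies of $R^n$, paired by $[x,x^*]$. Let $f$ be a closed proper convex function on $E$, with conjugate $f^*$. Each choice of $x\in E$, $x^*\in E^*$ and a subspace $M$ of $E$ gives a dual pair of problems:

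(1.1a) minimize $f(x+u)-[u,x^*]$ over $u\in M$,

(1.1b) minimize $f^*(x^*+u^*)-[x,u^*]$ over $u^*\in M^\perp$.

Denote the infima by $\mu$ and $\mu^*$. When $\mu$ is finite, Fenchel's inequality shows that the *duality gap*

(1.2) $\quad\mu+\mu^*-[x,x^*]$

lies in $[0,\infty]$.

**DEFINITION 1-A**

The function $f$ is *stable* if, whenever $\mu$ is finite, the gap (1.2) is zero and the infimum in (1.1b) is attained. It is *completely stable* if both $f$ and $f^*$ are stable. For any closed proper convex $f$, we write $\operatorname{gap} f$ for the supremum of (1.2) over all $x,x^*,M$ for which $\mu$ is finite.

The first two notions restate [10, 5-D]. It is shown in [10] that proper polyhedral functions are completely stable, that complete stability survives proper sums, infimal convolutions and direct sums, and that the linear programming theorems carry over to programs built from such functions. Only on the real line is the class described there [10, 8-B].

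We measure changes by

$$\|f-g\|=\inf\{\varepsilon>0\mid f-\varepsilon\le g\le f+\varepsilon\},$$

the infimum of the empty set being $\infty$. This distance suits the duality, because $\|f^*-g^*\|=\|f-g\|$. A change of size $\varepsilon$ leaves the feasible sets of all the problems (1.1) as they were, and moves each finite value by at most $\varepsilon$.

The main theorem consists of two formulas. If $\operatorname{dom} f$ has countably many faces ("countably many" includes finitely many), then

(1.3) $\quad\inf\{\|f-g\|\mid g \text{ stable}\}=\tfrac12\operatorname{gap} f .$

If $\operatorname{dom} f$ and $\operatorname{dom} f^*$ both have countably many faces, then

(1.4) $\quad\inf\{\|f-g\|\mid g \text{ completely stable}\}=\tfrac12\max\{\operatorname{gap} f,\operatorname{gap} f^*\}.$

In each case the infimum is $\infty$ when the countability hypothesis fails. Under the hypothesis of (1.4), therefore, the attainment of extrema costs nothing beyond the removal of gaps. If there are no gaps, a single arbitrarily small change in $f$ supplies solutions and Lagrange multipliers for all the problems (1.1) of finite value at once. We shall also deduce that a non-empty convex set is the effective domain of a completely stable function if and only if it is the convex hull of a countable set.

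Earlier work has gone in other directions. Bertsekas [2] and Tseng [13] give conditions under which a given program has no duality gap. Facial reduction, due to Borwein and Wolkowicz [3] and recently extended by Scott [12], restores multipliers for a given program by restricting it to a face, which changes the dual problem. The theorem of Brøndsted and Rockafellar [4] produces a subgradient after a small perturbation, but again for one problem at a time.

The closest precedent for our condition on faces is the theorem of Mirkil [9] (see also Klee [8]) that a closed convex cone with only closed projections is polyhedral. It implies that the characteristic function of a closed convex cone is stable only if the cone is polyhedral. For general functions the right condition turns out to be countability, which is much weaker. Formula (1.4) resembles in form the theorem of Hyers and Ulam [7] on approximately convex functions, the defect being here a duality gap and the constant independent of the dimension. We know of no previous determination of the uniform closure of the stable functions, or of their effective domains.

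In §2 stability is expressed as an extension property of affine functions. The necessity of the countability condition is proved in §3. The lemmas needed for the approximation are in §4, and the two formulas are proved in §5. Effective domains and examples are treated in §6.

## SECTION TWO

### Affine Minorants and Faces

We identify $w=(x^*,\beta)\in E^*\times R$ with the affine function $w(x)=[x,x^*]-\beta$, and call $x^*$ its *slope*. In the same way $z=(x,\alpha)\in E\times R$ is identified with the affine function $z(x^*)=[x,x^*]-\alpha$. We say that $z$ and $w$ are *compatible* if $w(x)\le\alpha$, or equivalently $z(x^*)\le\beta$. Two sets are compatible if each member of one is compatible with each member of the other. For real $c$,

(2.1) $\quad w\le f+c\iff w\in\operatorname{epi}(f^*-c),\qquad z\le f^*+c\iff z\in\operatorname{epi}(f-c).$

Here epi denotes the epigraph. A point or subset of $E\times R$ *lies over* a set $F$ if its projection into $E$ is contained in $F$. Every definition and lemma stated for $f$ has a counterpart for $f^*$, with $E$ and $E^*$ exchanged.

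The following known facts will be used. In the first three, $k,k_1,k_2$ are proper convex functions on a linear manifold.

(2.2) If $\operatorname{ri}(\operatorname{dom}k_1)$ meets $\operatorname{ri}(\operatorname{dom}k_2)$, every affine minorant of $k_1+k_2$ is the sum of an affine minorant of $k_1$ and one of $k_2$ [11, Theorem 16.4].

(2.3) If $\operatorname{dom}k_1=\operatorname{dom}k_2$, every affine minorant of $\max\{k_1,k_2\}$ is a convex combination of an affine minorant of $k_1$ and one of $k_2$ [11, Theorem 16.5].

(2.4) If a linear manifold $L$ meets $\operatorname{ri}(\operatorname{dom}k)$, every affine minorant of $k$ on $L$ extends to an affine minorant of $k$. (Apply (2.2) to $k$ and the characteristic function of $L$.)

(2.5) A convex function is upper semi-continuous relative to any polyhedral convex set on which it is finite ([6]; [11, Theorems 10.2 and 20.5]).

A *face* of a convex set $D$ is a non-empty convex subset $F$ such that every segment in $D$ with a relative interior point in $F$ lies in $F$. One has $F=D\cap\operatorname{aff}F$. By [11, Theorems 18.1–18.3]:

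(2.6) The relative interiors of the faces partition $D$. A convex subset of $D$ whose relative interior meets a face $F$ is contained in $F$. If $D=\operatorname{conv}S$, then $F=\operatorname{conv}(S\cap F)$.

**LEMMA 2-A**

*For $\gamma\ge0$, consider the following property of $f$:*

(2.7) *each affine function $a$ on a linear manifold $L$ meeting $\operatorname{dom}f$, with $a\le f$ on $L$, has an affine extension $w\le f+\gamma$ to all of $E$.*

*This property holds if $\gamma>\operatorname{gap}f$ and fails if $\gamma<\operatorname{gap}f$. It holds with $\gamma=0$ if and only if $f$ is stable.*

*Proof:* Write $L=x+M$ and $a(x+u)=\alpha+[u,x^*]$. Then $L$ meets $\operatorname{dom}f$ and $a\le f$ on $L$ exactly when $\alpha\le\mu<\infty$. The extensions of $a$ are the functions $w(y)=\alpha+[y-x,x^*+u^*]$ with $u^*\in M^\perp$, and

$$\sup(w-f)=\alpha+\bigl(f^*(x^*+u^*)-[x,u^*]\bigr)-[x,x^*].$$

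The worst case is $\alpha=\mu$. Comparison with (1.2) gives all three assertions.

**LEMMA 2-B**

*A non-empty convex set $D$ has countably many faces if and only if it is the convex hull of a countable set, or equivalently the union of an increasing sequence of polytopes.*

*Proof:* The last two conditions are clearly equivalent. A relatively open convex set is a union of countably many simplices, so they hold when $D$ has countably many faces. Conversely, let $D=\operatorname{conv}S$ with $S$ countable. By (2.6), the affine hull of each face is spanned by finitely many points of $S$, and the affine hull determines the face.

The next lemma is a form of facial reduction.

**LEMMA 2-C**

*Let $g$ be a closed proper convex function with effective domain $D$. Suppose that, whenever $L$ is a linear manifold for which $L\cap D$ is a face of $D$, each affine minorant of $g$ on $L$ extends to an affine minorant of $g$ on $E$. Then $g$ is stable.*

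*Proof:* Let $L$ be any linear manifold meeting $D$, and let $a\le g$ be affine on $L$. Place the origin in $\operatorname{ri}(L\cap D)$. Let $F$ be the face with $0\in\operatorname{ri}F$, and let $N=\operatorname{aff}F$. Then $L\cap D\subseteq F$ by (2.6).

By (2.4), the restriction of $a$ to $L\cap N$ extends to an affine minorant $a_1$ of $g$ on $N$. Let $a'$ be the affine function on $L+N$ which extends both $a$ and $a_1$. It is enough to show that $(L+N)\cap D=F$, for then $a'\le g$ on $L+N$ and the hypothesis applies.

Let $x=u+v\in D$ with $u\in L$ and $v\in N$. For small $t>0$ we have $-tv/(1-t)\in F$, so

$$tu=tx+(1-t)\bigl(-tv/(1-t)\bigr)\in L\cap D\subseteq F.$$

Hence $u\in N$, and $x\in N\cap D=F$.

## SECTION THREE

### The Faces of the Effective Domain

Let $g$ be a closed proper convex function. At a point $x$ of $\operatorname{ri}(\operatorname{dom}g)$, the directional derivatives are given by

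(3.1) $\quad g'(x;d)=\sup\{[d,x^*]\mid x^*\in\partial g(x)\}$ for all $d\in E$.

At other points a closure operation may be needed on the left [10, C-D]. Taking $d=0$, we see that (3.1) includes the assertion that $\partial g(x)$ is non-empty. We shall prove that this formula can hold throughout only a few faces.

**THEOREM 3-A**

*There are only countably many faces $F$ of $\operatorname{dom}g$ such that (3.1) holds at every $x\in\operatorname{ri}F$.*

*Proof:* Let $D=\operatorname{dom}g$. We show first that, for a given linear manifold $L$, formula (3.1) holds at only countably many extreme points of $D\cap L$. Let $X_k$ be the set of extreme points of $D\cap L$ at which (3.1) holds and $g$ has a subgradient of norm at most $k$. It suffices to show that each $X_k$ is countable.

Fix $x\in X_k$. Let $T$ be the set of limits of $(x_j-x)/|x_j-x|$ along sequences $x_j\to x$ in $X_k\setminus\{x\}$. This is a compact, possibly empty, set of unit vectors parallel to $L$. For $x^*\in\partial g(x)$,

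$$[x_j-x,x^*]\le g(x_j)-g(x)\le k|x_j-x|,$$

the second inequality coming from a subgradient at $x_j$. By (3.1), $g'(x;d)\le k$ for each $d\in T$. Thus $x+td\in D\cap L$ for small $t>0$. Since $x$ is extreme, it follows that $0\notin\operatorname{conv}T$.

There is therefore a rational vector $r$ with $[d,r]>0$ for all $d\in T$. By the definition of $T$, there is then a rational $\rho>0$ such that

$$[x'-x,r]>0\quad\text{whenever } x'\in X_k,\ 0<|x'-x|<\rho .$$

Two different points of $X_k$ with the same pair $(r,\rho)$ must be at least $\rho$ apart. Hence $X_k$ is countable. (This last step is the classical argument for the countability of strict local minima.)

Now let $F$ be a face as in the theorem. Choose a coordinate subspace $N$ complementary to the subspace parallel to $\operatorname{aff}F$. The set $\operatorname{ri}F+N$ is open, so it contains a rational point $q$. The manifold $L=q+N$ meets $\operatorname{aff}F$ in exactly one point $x$, and $x\in\operatorname{ri}F$. Because $F$ is a face, $x$ is an extreme point of $D\cap L$. There are countably many such manifolds $L$, each yields countably many points $x$, and $x$ determines $F$.

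**COROLLARY 3-B**

*The effective domain of a stable function has countably many faces.*

*Proof:* Let $g$ be stable and $x\in\operatorname{dom}g$. Lemma 2-A, with $L=\{x\}$, gives some $x_0^*\in\partial g(x)$. Let $d\ne0$, and let $\lambda$ be a real number with $[d,x_0^*]\le\lambda\le g'(x;d)$. Then $g(x)+t\lambda\le g(x+td)$ for all real $t$. Extending this minorant from the line, we obtain $x^*\in\partial g(x)$ with $[d,x^*]=\lambda$. Thus (3.1) holds everywhere on $\operatorname{dom}g$.

## SECTION FOUR

### Tame Sets and Wide Sets

Throughout this section $f$ is a closed proper convex function, $D=\operatorname{dom}f$, $D^*=\operatorname{dom}f^*$, and $\gamma$ is a real number with $\gamma>\operatorname{gap}f$. Thus (2.7) holds. The letters $c$ and $c'$ denote real numbers not less than $\gamma/2$.

The approximating function will be the supremum of $f-c$ and many affine functions, adjoined in infinitely many stages. Each use of (2.7) may cost as much as $\gamma$. The following notion keeps these costs from accumulating.

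**DEFINITION 4-A**

For a set $W$ of affine functions on $E$, let

$$h_{W,c}=\max\{f-c,\ \sup W\}.$$

We say that $W$ is *$c$-tame* (for $f$) if, for every linear manifold $L$ meeting $D$, each affine minorant of $h_{W,c}$ on $L$ has an affine extension $w\le f+c$.

Taking $L=E$ shows that the members of a $c$-tame set are minorants of $f+c$. Hence $f-c\le h_{W,c}\le f+c$, and $\operatorname{dom}h_{W,c}=D$.

**LEMMA 4-B**

*(a) The empty set is $c$-tame. Subsets and finite unions of $c$-tame sets are $c$-tame. A $c$-tame set is $c'$-tame for $c'\ge c$.*

*(b) Let $B$ be a bounded subset of $E^*\times R$ consisting of minorants of $f+c$, and let $0<t<1$. Then the set*

$$\{(1-t)b+tw\mid b\in B,\ w \text{ affine},\ w\le f+c+2\gamma\}$$

*is $(c+3t\gamma)$-tame. In particular, $B$ is $c'$-tame for every $c'>c$.*

*Proof:* (a) A minorant of $f-c$ on $L$ extends to a minorant of $f-c+\gamma\le f+c$. This settles the empty set. The statement about unions follows from (2.3), applied on $L$. The other two statements are immediate.

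(b) We may assume that $B$ is non-empty. Then $\ell=\sup B$ is a finite convex function with $\ell\le f+c$. Every member of the displayed set is a minorant of

$$k=(1-t)\ell+t(f+c+2\gamma).$$

Let $L$ meet $D$. By (2.2), an affine minorant of $k$ on $L$ has the form $(1-t)a_1+ta_2$, where $a_1\le\ell$ and $a_2\le f+c+2\gamma$ on $L$. By (2.4), $a_1$ extends to a minorant of $\ell$. By (2.7), $a_2$ extends to a minorant of $f+c+3\gamma$. The given function therefore extends to a minorant of $f+c'$, where $c'=c+3t\gamma$.

The same is true of the affine minorants of $f-c'$ on $L$, by (a). By (2.3) it is true of those of $\max\{f-c',k\}$, which proves tameness. For the last assertion take $w=b$, with $t$ small.

**DEFINITION 4-C**

Let $F$ be a face of $D$. A non-empty set $W$ of affine functions is *wide along $F$* if the following two conditions hold:

(a) all members of $W$ agree on $F$;

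(b) for each linear manifold $L$ with $L\cap D=F$, every affine function on $L$ which agrees with them on $F$ is the restriction of a member of $W$.

The next lemma says that wide sets are cheap. It also says that they can be kept below finitely many given sets, possibly unbounded, provided each of these has been drawn in toward a point not over $F$.

**LEMMA 4-D**

*Let $F$ be a face of $D$, let $\eta>0$, and let $B$ be a bounded set of affine minorants of $f+c$. Let $Z_1,\dots,Z_r$ ($r\ge0$) be sets such that*

(4.1) $\quad Z_i\subseteq(1-\theta_i)(x_i,\alpha_i)+\theta_i\operatorname{epi}(f-C),$

*where $x_i\in D\setminus F$, $0<\theta_i<1$, and $\alpha_i$ and $C$ are real. Then there are convex sets $W(b)$, $b\in B$, with these properties:*

*(a) $W(b)$ is wide along $F$, and its members agree with $b$ on $F$;*

*(b) $W(b)$ is compatible with every $Z_i$;*

*(c) the union of the sets $W(b)$ is $(c+\eta)$-tame.*

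*Proof:* Choose $0<t<1$ with $3t\gamma\le\eta$, and put

$$\rho_i=\alpha_i-\frac{\theta_i}{1-\theta_i}(c+2\gamma+C).$$

Let $W(b)$ consist of the functions $b+tu$, where $u$ is affine and

$$u=0\text{ on }F,\qquad b+u\le f+c+2\gamma,\qquad (b+tu)(x_i)\le\rho_i\quad(i=1,\dots,r).$$

This set is convex. Since $b+tu=(1-t)b+t(b+u)$, property (c) follows from 4-B.

Each $w\in W(b)$ satisfies $w\le f+c+2\gamma$. Hence, for $(x,\alpha)\in Z_i$,

$$w(x)-\alpha\le(1-\theta_i)(\rho_i-\alpha_i)+\theta_i(c+2\gamma+C)=0 .$$

This is (b).

To prove (a), let $L\cap D=F$, and let $e$ be an affine function on $L$ vanishing on $F$. Let $U$ be the convex set of affine functions $u$ on $E$ with $u=e$ on $L$ and $b+u\le f+c+2\gamma$. It suffices to show that, for arbitrary real $\sigma_1,\dots,\sigma_r$, some $u\in U$ has $u(x_i)<\sigma_i$ for all $i$. Indeed, if $a$ is affine on $L$ and agrees with $b$ on $F$, we can then take $e=(a-b)/t$ and $\sigma_i=(\rho_i-b(x_i))/t$.

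Since $b+e\le f+c$ on $L$, (2.7) gives some $u_0\in U$ with $b+u_0\le f+c+\gamma$. This finishes the case $r=0$. Suppose that $r\ge1$ and that no $u$ of the required kind exists. Separate the convex set $\{(u(x_1),\dots,u(x_r))\mid u\in U\}$ from the open orthant with vertex $(\sigma_1,\dots,\sigma_r)$. We obtain a convex combination $\bar x$ of the $x_i$ such that $u(\bar x)$ is bounded below for $u\in U$.

Because $F$ is a face, $\bar x\in D\setminus F$, and so $\bar x\notin L$. Let $L_1=\operatorname{aff}(L\cup\{\bar x\})$. Let $\lambda$ be the affine function on $L_1$ which vanishes on $L$ and has $\lambda(\bar x)=1$. Then $\lambda\ge0$ on $D\cap L_1$. Otherwise some segment in $D$ starting at $\bar x$ would have a relative interior point in $L\cap D=F$, forcing $\bar x\in F$. For each $s>0$, therefore,

$$b+u_0-s\lambda\le f+c+\gamma\quad\text{on }L_1 .$$

A second use of (2.7) gives $u\in U$ with $u(\bar x)=u_0(\bar x)-s$. Since $s$ is arbitrary, this is a contradiction.

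A *centered* set is a non-empty convex set $X$ together with a chosen point $x_0\in\operatorname{ri}X$. For $0<\theta\le1$ we put

$$X^\theta=x_0+\theta(X-x_0),$$

with the same center. Then $X^\theta\subseteq X$ and $(X^\theta)^{\theta'}=X^{\theta\theta'}$. Moreover:

(4.2) If a centered set $W$ is wide along $F$, so is $W^\theta$.

To see this, let $w_0$ be the center. Given $a$ on $L$, apply 4-C(b) to $w_0+(a-w_0)/\theta$.

**LEMMA 4-E**

*Let $Z\subseteq\operatorname{epi}(f-c)$ be a centered set, let $Q\subseteq D^*$ be a polytope, and let $0<\theta<1$. There is a finite set $V\subseteq Z$ such that every affine function which has slope in $Q$ and is compatible with $V$ is compatible with $Z^\theta$.*

*Proof:* Identify $E\times R$ and $E^*\times R$ with the Euclidean space $R^{n+1}$, so that $z(x^*)=z\cdot(x^*,-1)$. Let $z_0$ be the center of $Z$. Let $S$ be the span of $Z-z_0$, let $\pi$ be the orthogonal projection onto $S$, and let $\sigma$ be the support function of $Z-z_0$. Then $\sigma=\sigma\circ\pi$, and $\sigma>0$ on $S\setminus\{0\}$.

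The convex cone $K$ generated by $\pi(Q\times\{-1\})$ is polyhedral. By (2.1), $\sigma$ is finite on $K$, so it is upper semi-continuous there by (2.5). For each unit vector $q\in K$, choose $z\in Z$ with $(z-z_0)\cdot q>\theta\sigma(q)$. This inequality persists near $q$ in $K$. By compactness and homogeneity, there is a finite non-empty set $V\subseteq Z$ with

$$\max_{z\in V}\,(z-z_0)\cdot q\ge\theta\sigma(q)\quad\text{for all }q\in K .$$

Taking $q=\pi(x^*,-1)$, we obtain $\max_{z\in V}z(x^*)\ge\sup_{z\in Z^\theta}z(x^*)$ for every $x^*\in Q$. This is the assertion.

## SECTION FIVE

### The Distance Theorem

We can now prove the central result.

**THEOREM 5-A (Distance Theorem)**

*Let $f$ be a closed proper convex function on $R^n$.*

*(a) The distance from $f$ to the class of stable functions is $\frac12\operatorname{gap}f$ if $\operatorname{dom}f$ has countably many faces, and is $\infty$ otherwise.*

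*(b) The distance from $f$ to the class of completely stable functions is $\frac12\max\{\operatorname{gap}f,\operatorname{gap}f^*\}$ if $\operatorname{dom}f$ and $\operatorname{dom}f^*$ both have countably many faces, and is $\infty$ otherwise.*

**COROLLARY 5-B**

*A closed proper convex function $f$ on $R^n$ is a uniform limit of stable functions if and only if $\operatorname{gap}f=0$ and $\operatorname{dom}f$ has countably many faces. It is a uniform limit of completely stable functions if and only if both $f$ and $f^*$ satisfy these two conditions.*

The corollary is the case of distance zero. We prove the lower bounds in the theorem first, and then give the two constructions. As before, $D=\operatorname{dom}f$ and $D^*=\operatorname{dom}f^*$.

*Proof of the lower bounds:* Let $g$ be stable, with $f-\varepsilon\le g\le f+\varepsilon$. Then $D=\operatorname{dom}g$ has countably many faces, by 3-B. Suppose $a\le f$ is affine on a linear manifold meeting $D$. Then $a-\varepsilon$ extends to an affine minorant of $g$, so $a$ extends to an affine minorant of $f+2\varepsilon$. Thus $\operatorname{gap}f\le2\varepsilon$ by 2-A. If $g$ is completely stable, the same reasoning applies to $f^*$ and $g^*$.

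*Proof of the upper bound in (a):* Assume that $D$ has countably many faces and that $\operatorname{gap}f<\gamma<2c<\infty$. We shall construct a stable $g$ with $\|f-g\|\le c$.

Choose $\gamma/2=c_0<c_1<c_2<\dots<c$, and put $\eta_k=c_k-c_{k-1}$. Choose $0<\theta_k<1$ with $k(1-\theta_k)/\theta_k\le\eta_k$. List the faces of $D$ as $F_1,F_2,\dots$, each occurring infinitely often. For each face $F$, fix $x_F\in\operatorname{ri}F$ and put $z_F=(x_F,f(x_F)+c)$.

We define sets $Z_k\subseteq\operatorname{epi}(f-c)$ and an increasing sequence of sets $W_k$ of affine functions, such that $W_k$ is $c_k$-tame and is compatible with $Z_1,\dots,Z_k$. Start with $W_0=\emptyset$.

At stage $k$, write $F=F_k$ and $h_k=h_{W_{k-1},c_{k-1}}$. Let $H_k$ be the part of $\operatorname{epi}h_k$ lying over $F$. It contains $z_F$. Put

$$Z_k=(1-\theta_k)z_F+\theta_kH_k\subseteq H_k .$$

Then $Z_k$ is compatible with $W_{k-1}$.

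Let $B_k$ be the set of affine minorants of $f+c_{k-1}$ which have norm at most $k$ in $E^*\times R$ and are compatible with every $Z_j$ such that $j\le k$ and $F_j\subseteq F$. For the other indices $j\le k$ we have $x_{F_j}\notin F$ by (2.6), so $Z_j$ satisfies (4.1) with $C=c$. Apply 4-D to $B_k$ and these other sets $Z_j$, with $c_{k-1}$ and $\eta_k$ in place of $c$ and $\eta$. Let $W_k$ be the union of $W_{k-1}$ and the resulting sets $W(b)$, $b\in B_k$.

The set $W_k$ is $c_k$-tame by 4-B(a). The members of $W(b)$ agree with $b$ on $F$, so they are also compatible with those $Z_j$ for which $F_j\subseteq F$. This completes the stage.

Now let

$$g=\max\Bigl\{f-c,\ \sup\textstyle\bigcup_kW_k\Bigr\}.$$

This function is closed and convex, $f-c\le g\le f+c$, and $\operatorname{epi}g$ contains every $Z_k$. To verify the hypothesis of 2-C, let $L\cap D=F$ be a face and let $a\le g$ be affine on $L$. Choose $k$ with $F_k=F$ and $f(x_F)+c-a(x_F)\le k$. For $x\in F$, the point $(1-\theta_k)z_F+\theta_k(x,h_k(x))$ is in $\operatorname{epi}g$ and lies over $F$. Hence

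$$\theta_k\bigl(a(x)-h_k(x)\bigr)\le(1-\theta_k)k .$$

Thus $a\le h_k+\eta_k$ on $L$. By the tameness of $W_{k-1}$, $a$ has an affine extension $b\le f+c_k$.

Since $b\le g$ on $F$, the function $b$ is compatible with every $Z_j$ lying over $F$. Therefore $b\in B_m$ for all sufficiently large $m$ with $F_m=F$. The wide set $W(b)$ adjoined at such a stage contains a function which agrees with $a$ on $L$, and that function is a minorant of $g$. Hence $g$ is stable.

In this construction, a wide set of affine functions makes the graph of $g$ steep near a face. To make $g^*$ stable as well, we need wide sets of points in $\operatorname{epi}g$, and the two kinds of sets must be kept compatible. We shall build them in a single induction.

Fix a real number $\gamma>\max\{\operatorname{gap}f,\operatorname{gap}f^*\}$, so that §4 applies to both $f$ and $f^*$.

**DEFINITION 5-C**

Let $c\ge\gamma/2$. A *$c$-system* is a pair $(\mathcal Z,\mathcal W)$ of finite families of centered sets, in $E\times R$ and $E^*\times R$ respectively, such that:

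(a) the members of $\mathcal W$ are $c$-tame for $f$;

(b) the members of $\mathcal Z$ are $c$-tame for $f^*$;

(c) each member of $\mathcal Z$ is compatible with each member of $\mathcal W$.

The definition is symmetric in $f$ and $f^*$. By (2.1), the members of $\mathcal Z$ lie in $\operatorname{epi}(f-c)$, and those of $\mathcal W$ lie in $\operatorname{epi}(f^*-c)$.

**LEMMA 5-D**

*Let $(\mathcal Z,\mathcal W)$ be a $c$-system. Let $F$ be a face of $D$, let $Q\subseteq D^*$ be a polytope, and let $0<\theta<1$ and $\eta>0$. Then there exist a finite set $V$ lying over $F$, affine functions $w_1,\dots,w_m$ on $E$, and centered sets $W_1,\dots,W_m$ with the following properties.*

*(a) If each $Z\in\mathcal Z$ is replaced by $Z^\theta$, the points of $V$ are adjoined to $\mathcal Z$ as one-point sets, and $W_1,\dots,W_m$ are adjoined to $\mathcal W$, the result is a $(c+2\eta)$-system.*

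*(b) $W_j$ is wide along $F$, and its members agree with $w_j$ on $F$.*

*(c) Every affine function which has slope in $Q$ and is compatible with $V$ has the form $\sum_j\lambda_jw_j-s$, with $\lambda_j\ge0$, $\sum_j\lambda_j=1$ and $s\ge0$.*

*Proof:* The union $W$ of the members of $\mathcal W$ is $c$-tame. Let $h=h_{W,c}$, and let $H$ be the part of $\operatorname{epi}h$ lying over $F$. The convex function

$$\varphi(x^*)=\sup_{z\in H}z(x^*)$$

is finite on $D^*$, because $\emptyset\ne H\subseteq\operatorname{epi}(f-c)$. By (2.5) it is upper semi-continuous on $Q$. For each $x^*\in Q$, some $z\in H$ satisfies $z>\varphi-\eta$ at $x^*$, and hence near $x^*$ in $Q$. By compactness there is a finite set $V\subseteq H$ such that

(5.1) $\quad p(x^*):=\max_{z\in V}z(x^*)>\varphi(x^*)-\eta\quad$ for all $x^*\in Q$.

Every $Z\in\mathcal Z$ is contained in $\operatorname{epi}h$. If the center of $Z$ lies over $F$, then $Z\subseteq H$ by (2.6). For each such $Z$, enlarge $V$ by the finite subset of $Z$ given by 4-E. From now on $V$ and $p$ refer to the enlarged set. We still have $V\subseteq H$ and (5.1).

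The affine functions which have slope in $Q$ and are compatible with $V$ form the epigraph of $p$ over $Q$. This polyhedral set is the sum of the upward vertical ray and the convex hull of finitely many points $w_j=(x_j^*,p(x_j^*))$, with $x_j^*\in Q$. This proves (c).

By (5.1), $w_j\le h+\eta$ on $F$, and hence on $\operatorname{aff}F$. Since $W$ is $c$-tame, there is an affine function $b_j\le f+c+\eta$ which agrees with $w_j$ on $F$.

If the center of $Z\in\mathcal Z$ does not lie over $F$, then $Z^\theta$ satisfies (4.1) with $C=c$. Apply 4-D to these sets $Z^\theta$ and to $B=\{b_1,\dots,b_m\}$, with $c+\eta$ in place of $c$. Put $W_j=W(b_j)$, with any center. Then (b) holds, and $W_j$ is $(c+2\eta)$-tame and compatible with the sets $Z^\theta$ just mentioned.

The remaining sets $Z^\theta$ lie over $F$, as does $V$. They are all compatible with $w_j$, by the choice of $V$, and hence with $W_j$. Also, $V\subseteq\operatorname{epi}h$ is compatible with the old members of $\mathcal W$. Finally, $V$ is a finite set of minorants of $f^*+c$, so it is $(c+2\eta)$-tame for $f^*$ by 4-B(b). Together with 4-B(a), this proves (a).

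*Proof of the upper bound in (b):* Assume that $D$ and $D^*$ have countably many faces, and let $c>\gamma/2$. By 2-B, there are increasing sequences of polytopes $P_i$ and $Q_i$ whose unions are $D$ and $D^*$. Arrange in one sequence all the pairs $(F,Q_i)$ with $F$ a face of $D$, and all the pairs $(G,P_i)$ with $G$ a face of $D^*$. Choose $0<\theta_k<1$ and $\eta_k>0$ with

$$\prod_k\theta_k\ge\tfrac12,\qquad \frac\gamma2+2\sum_k\eta_k\le c .$$

Start with the empty $(\gamma/2)$-system. At stage $k$, apply 5-D, or its counterpart for $f^*$, to the $k$th pair, using $\theta_k$ and $\eta_k$.

If $X$ is a set adjoined at some stage, then $X^{1/2}$ is contained in all later versions of $X$. Let $Z_\infty$ be the union of the sets $X^{1/2}$ in $E\times R$, and let $W_\infty$ be the union of those in $E^*\times R$. Then $Z_\infty$ and $W_\infty$ are compatible, and

$$Z_\infty\subseteq\operatorname{epi}(f-c),\qquad W_\infty\subseteq\operatorname{epi}(f^*-c).$$

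The closed convex function $g=\max\{f-c,\sup W_\infty\}$ therefore satisfies

(5.2) $\quad\|f-g\|=\|f^*-g^*\|\le c,\qquad Z_\infty\subseteq\operatorname{epi}g,\qquad W_\infty\subseteq\operatorname{epi}g^*.$

We check that $g$ is stable, again by 2-C. Let $L\cap D=F$ be a face, and let $a\le g$ be affine on $L$. By (2.7), $a$ has an affine extension $w\le f+c+\gamma$. The slope of $w$ lies in $D^*$, and hence in some $Q_i$.

Let $V$, $w_j$ and $W_j$ be the objects supplied for the pair $(F,Q_i)$. The set $V$ lies over $F$ and is contained in $\operatorname{epi}g$, so it is compatible with $w$. Thus $w=\sum_j\lambda_jw_j-s$ as in 5-D(c). By (4.2), there is some $w_j'\in W_j^{1/2}$ which agrees with $w_j$ on $L$. Then $\sum_j\lambda_jw_j'-s$ extends $a$, and it is a minorant of $g$ by (5.2). Hence $g$ is stable.

The only property of $g$ used in this verification was (5.2), which is symmetric. The same argument with the pairs $(G,P_i)$ shows that $g^*$ is stable. Since $c$ may be taken arbitrarily close to $\frac12\max\{\operatorname{gap}f,\operatorname{gap}f^*\}$, the theorem is proved.

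*Remark:* Approximating convex functions uniformly by infinitely many successive corrections is a familiar device. See Azagra [1] for smooth approximation on open convex sets, and Klee [8] and Deville, Fonf and Hájek [5] for polyhedral approximation of convex sets. The additional difficulty here is that the boundaries of both effective domains must be controlled at the same time.

## SECTION SIX

### Some Applications

When one of the two effective domains is the whole space, only the condition on faces remains.

**THEOREM 6-A**

*Let $f$ be a closed proper convex function on $R^n$ with $f^*$ finite everywhere, as is the case when $\operatorname{dom}f$ is bounded. If $\operatorname{dom}f$ has countably many faces, then $f$ and $f^*$ are uniform limits of completely stable functions. Otherwise both are at infinite distance from every completely stable function.*

*Proof:* By (2.4) and 2-A, $f^*$ is stable. If $\mu$ is finite in (1.1a), then $\mu^*>-\infty$ by Fenchel's inequality, and $\mu^*<\infty$ because $f^*$ is finite. The stability of $f^*$ then makes (1.2) zero. Thus $\operatorname{gap}f=\operatorname{gap}f^*=0$. Since $E^*$ has just one face, the result follows from 5-A(b).

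We next determine which convex sets can serve as effective domains.

**THEOREM 6-B**

*The following conditions on a non-empty convex set $D\subseteq R^n$ are equivalent:*

*(a) $D$ is the effective domain of a completely stable function;*

*(b) $D$ is the effective domain of a stable function;*

*(c) $D$ has countably many faces;*

*(d) $D$ is the convex hull of a countable set.*

*Proof:* Trivially (a) implies (b), while (b) implies (c) by 3-B, and (c) is equivalent to (d) by 2-B. Suppose that $D=\operatorname{conv}\{x_1,x_2,\dots\}$, repetitions being allowed. Put $\alpha_k=k(1+|x_k|)$. Let $f$ be the closed convex function whose conjugate is

$$f^*(x^*)=\sup_k\{[x_k,x^*]-\alpha_k\}.$$

The terms with $k>|x^*|$ are negative, so $f^*$ is finite. By 6-A, it remains only to show that $\operatorname{dom}f=D$. One inclusion holds because $f(x_k)\le\alpha_k$.

The epigraph of $f$ is the closed convex hull of the vertical rays above the points $(x_k,\alpha_k)$. If $f(x)<\infty$, then $x$ is therefore a limit of finite convex combinations $\sum_k\lambda_{jk}x_k$ with $\sum_k\lambda_{jk}\alpha_k\le C$ for some constant $C$. We have

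$$\sum_{k>K}\lambda_{jk}(1+|x_k|)\le C/K$$

uniformly in $j$. A diagonal subsequence gives $x=\sum_k\lambda_kx_k$, where $\lambda_k\ge0$, $\sum_k\lambda_k=1$, and the series converges absolutely.

If $x$ were not in the convex hull of the points $x_k$ with $\lambda_k>0$, proper separation would give an affine function which is zero or negative at $x$, non-negative at those points, and not zero at all of these points and $x$ together. Applying it to the series gives a contradiction. Hence $x\in D$.

**EXAMPLE 6-C (Conic Constraints)**

The cone of positive semi-definite matrices of order at least two has uncountably many faces. So does the second-order cone in dimension at least three. It is well known that linear objectives on these cones can fail to have Lagrange multipliers. Theorem 6-B shows that no other objective avoids this: for every closed convex function whose effective domain is one of these cones, some problem (1.1a) of finite value has no multiplier. The proof of 3-B shows that one can take $\dim M\le1$.

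On the other hand, the union of an open disk with any countable subset of its boundary, even a dense one, is the effective domain of a completely stable function.

**EXAMPLE 6-D (Norms)**

The conjugate of a norm is the characteristic function of the dual unit ball. By 2-B, a compact convex set has countably many faces exactly when it has countably many extreme points. Theorem 6-A therefore shows that a norm on $R^n$ is a uniform limit of completely stable functions exactly when the dual ball has countably many extreme points. Every other norm, such as the Euclidean norm for $n\ge2$, is at infinite distance from that class.

**EXAMPLE 6-E (The Two Distances Can Differ)**

Let $f(\xi_1,\xi_2)=\xi_1^2/\xi_2$ for $\xi_2>0$, let $f(0,0)=0$, and let $f=\infty$ elsewhere. A linear manifold meeting $\operatorname{dom}f$ either meets its interior, in which case (2.4) applies, or lies in the axis $\xi_2=0$ and contains the origin. In the second case an affine minorant has the form $s\xi_1+\alpha$ with $\alpha\le0$, and it extends to the minorant $s\xi_1-s^2\xi_2/4+\alpha$. Thus $f$ is stable.

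But $\operatorname{dom}f^*$ is the closed region bounded by a parabola, which has uncountably many faces. The distance in 5-A(a) is zero, while that in 5-A(b) is infinite.

**EXAMPLE 6-F (Every Distance Occurs)**

For $0<\kappa\le\infty$, let

$$f(\xi_1,\xi_2)=\max\{-(\xi_1\xi_2)^{1/2},-\kappa\}$$

on the non-negative quadrant, and let $f=\infty$ elsewhere. The cases $\kappa=1$ and $\kappa=\infty$ are, apart from sign, the functions used to exhibit duality gaps in [10, 4-C].

The zero function on the line $\xi_1=0$ is a minorant of $f$. Its extensions are the functions $s\xi_1$, and $s\xi_1\le f+\gamma$ forces $\gamma\ge\kappa$. Hence $\operatorname{gap}f\ge\kappa$. For $\kappa=\infty$ both distances are infinite, although the effective domain is polyhedral. For finite $\kappa$ both equal $\kappa/2$, and they are attained by the polyhedral function with the constant value $-\kappa/2$ on the quadrant.

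The infima in (1.3) and (1.4) are not always attained. The function $-\xi^{1/2}$ on $[0,1]$ is at distance zero from the completely stable functions by 6-A, but it has no subgradient at $0$ and so is not stable.
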